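# Scaling Limits of Sparse Fractional White Noises in Neural Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong et al. drive neural SDEs with Riemann–Liouville fractional noise by drawing $M$ inducing increments and making the $N$ solver increments conditionally independent. We ask which noise this sampler produces as $N\to\infty$, assuming exact covariances and inducing increments on the solver grid. For a constant Hurst exponent $H>1/2$, the target can be recovered exactly when $M\gg N^{2-2H}$, even if rescaling is allowed. For $H<1/2$, it is recovered exactly when $N-M\ll N^{2H}$, wherever the inducing points lie. For evenly spaced designs we identify the limits outside these ranges. They include Brownian motion, a process of exponent $\min(2H-1/2,1)$, and the target plus an independent process of exponent $1-H$. Finally, let the Hurst function be Lipschitz and below $3/4$, with a fixed number of evenly spaced inducing points. Then it affects the Euler solution asymptotically only by rescaling the diffusion coefficient.

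## 1 Introduction

Fractional noise lets a stochastic differential equation (SDE) describe roughness and long memory, but its increments are dependent and costly to sample. Tong et al. [18] remove this dependence with a sparse Gaussian process. A vector of $M$ inducing increments is drawn at time zero, and the solver then needs only one fresh Gaussian variable per step. The result is an ordinary neural SDE with a random drift.

The inducing variables are increments over a single solver step. Refining the solver therefore changes the approximation itself, since each inducing variable sees less of the path. This raises the question we study: *which noise does the sampler produce when the step is small, and how many inducing points make it the intended one?*

For a constant exponent $H$ and target process $B$, the answer is summarized below. Limits are taken after rescaling where needed.

| Exponent | Budget | Inducing set | Behavior |
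|---|---|---|---|
| $H>1/2$ | $M\ll N^{3-4H}$ | any | Brownian motion |
| | $N^{3-4H}\ll M\lesssim N^{2-2H}$, $M\to\infty$ | evenly spaced | exponent $\min(2H-1/2,1)$ |
| | $M\gg N^{2-2H}$ | evenly spaced | $B$ |
| $H<1/2$ | $N-M\gg N^{2H}$ | any | independent increments |
| | $N-M\sim\kappa N^{2H}$ | evenly spaced omissions | $B$ plus a process of exponent $1-H$ |
| | $N-M\ll N^{2H}$ | any | $B$ |

Theorem 1 gives the sharp conditions for consistency. Its lower bounds hold for every inducing set on the grid and every rescaling, which matters because a diffusion network can absorb a scale factor. Theorems 2 and 3 identify the other limits. Theorem 4 treats Lipschitz Hurst functions and, in its second part, arbitrary Gaussian inducing variables.

## 2 Related work

**Fractional noise in neural SDEs** The sampler is due to [18]. Theorem 1 there transfers a Kullback–Leibler bound from the noise to the solution for $H\in(1/3,1/2)$, under a moment assumption on the approximate noise. It does not relate $M$ to the step size. Daems et al. [7] point out the restriction to Euler integration and use a Markov approximation instead.

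**Sparse Gaussian processes** The construction is the fully independent conditional approximation [16, 15]. Bauer et al. [1] examine its behavior in regression, and Stein [17] shows limitations of low-rank covariance models. Inducing budgets for variational regression are obtained in [3, 19]. Those results concern a fixed kernel and observation noise. Here the kernel becomes singular as $N$ grows, and we study the sum of all sampled values.

**Subsampling and homogenization** Sparse sampling can reduce the memory of a time series [14, 13]. The exponent $3/4$ also marks the transition for mixed fractional Brownian motion [5]. The variational limit behind Theorem 3(ii) is a lattice version of the "strange term" of Cioranescu and Murat [6], known for fractional energies from [4, 10, 8]. We borrow their method of correctors. To our knowledge, the thresholds and limit processes of the sampler have not been determined before.

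## 3 Background

### 3.1 Fractional white noise

Let $k_H(r)=r^{H-1/2}/\Gamma(H+1/2)$ for $r>0$, and $k_H(r)=0$ otherwise. For $h:[0,1]\to(0,1)$, the target is
$$B_t=\int_0^t k_{h(t)}(t-s)\,dW_s .$$
Until Section 4.4 we take $h\equiv H\neq1/2$. Write $B(\varphi)=\int\varphi\,dB$ and $\mathcal E(\varphi)=\mathbb E B(\varphi)^2$. Let $\mathcal K$ be the self-adjoint operator on $L^2[0,1]$ associated with the form $\mathcal E$. It is bounded for $H>1/2$ and unbounded for $H<1/2$. Define
$$f(\omega)=4\sin^2\frac\omega2\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-1-2H},\qquad v=\frac1{\Gamma(2H+1)\sin\pi H},\qquad w=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{f(\omega)}\Big)^{-1}.$$
These are the spectral density, variance and interpolation variance of stationary fractional Gaussian noise with unit step. The processes $W'$ and $W''$ are independent Brownian motions, independent of $W$.

### 3.2 Sampling increments with sparse Gaussian processes

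Put $t_i=i/N$, $X_i=B_{t_i}-B_{t_{i-1}}$ and $\Sigma=\operatorname{Cov}(X)$. Let $u\in\mathbb R^M$ be centered and jointly Gaussian with $W$, and let $R=\operatorname{Cov}(X\mid u)$. The sampler of [18, Eqs. (9)–(11)] is
$$\widehat X_i=\mathbb E[X_i\mid u]+\sqrt{R_{ii}}\,\xi_i, \tag{1}$$
with fresh independent standard Gaussians $\xi_i$. Let $\widehat B$ interpolate the partial sums of $\widehat X$ linearly. The two terms of (1) give an independent decomposition $\widehat B=\bar B+D$.

Unless stated otherwise, $u=(X_i)_{i\in Z}$ for a set $Z\subset[N]$ of size $M$, and $S=[N]\setminus Z$. Evenly spaced sets are $\Lambda_L=L\mathbb Z\cap[N]$. All of $Z$, $M$ and $L$ may depend on $N$. The symbol $\Rightarrow$ denotes weak convergence in $C[0,1]$.

## 4 Scaling Limits of Sparse White Noises

### 4.1 Consistency

**Theorem 1** (Sharp inducing budgets).

*(a) Let $H>1/2$. If $c_N\widehat B\Rightarrow B$ for some constants $c_N>0$, then $M/N^{2-2H}\to\infty$. Conversely, if $Z=\Lambda_L$ and $M/N^{2-2H}\to\infty$, then $\widehat B\Rightarrow B$.*

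*(b) Let $H<1/2$. For any sequence of sets $Z$, the following are equivalent:*

1. *$\widehat B\Rightarrow B$;*
2. *$c_N\widehat B\Rightarrow B$ for some constants $c_N>0$;*
3. *$\operatorname{Var}\widehat B_1\to\operatorname{Var}B_1$;*
4. *$(N-M)/N^{2H}\to0$.*

The two thresholds are exchanged by replacing $H$ with $1-H$ and the inducing set with its complement. In the rough case, omitting even $\delta N^{2H}$ increments, for a fixed $\delta>0$, destroys consistency.

The difficulty is to exclude cancellations. Conditioning removes variance and the diagonal term in (1) adds variance back, so a clever design might balance the two. We rule this out by oscillating test functions in (a), and by the signs of conditional covariances in (b). The proofs are in Appendices B and C.

### 4.2 Long-range dependent noise

For $H>1/2$ and $\varepsilon>0$, define
$$V_t=\int_0^1(\mathcal K1_{[0,t]})(s)\,dW'_s,\qquad B^{\varepsilon}_t=\mathbb E\big[B_t\,\big|\,(B_s+\sqrt\varepsilon\,W'_s)_{s\le1}\big].$$

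**Theorem 2** (Limits for $H>1/2$). *Let $Z=\Lambda_L$ and $M\to\infty$.*

*(i) If $MN^{4H-3}\to\theta\in[0,\infty)$, then $N^{H-1/2}\widehat B\Rightarrow\sqrt v\,W''+\sqrt{\theta/v}\,V$. For $\theta=0$ this holds for arbitrary $Z$, and $M$ may stay bounded.*

*(ii) If $N^{3-4H}\ll M\ll N^{2-2H}$, then $(vN^{2-2H}/M)^{1/2}\widehat B\Rightarrow V$.*

*(iii) If $M/N^{2-2H}\to\lambda\in(0,\infty)$, then $\widehat B\Rightarrow B^{v/\lambda}$.*

*Fix $\delta>0$. On subintervals of $[\delta,1]$ of small length $\tau$, the increments of $V$ and $B^\varepsilon$ have variance of order $\tau^{4H-1}$ if $H<3/4$, of order $\tau^2\log(1/\tau)$ if $H=3/4$, and of order $\tau^2$ if $H>3/4$.*

For $1/2<H<3/4$, the exponent of the sampled noise is thus not monotone in the budget. It starts at $1/2$, overshoots to $2H-1/2$, and finally settles at $H$.

### 4.3 Rough noise

**Theorem 3** (Limits for $H<1/2$). *Put $\kappa_N=(N-M)/N^{2H}$.*

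*(i) If $\kappa_N\to\infty$, then for arbitrary $Z$ we have $\operatorname{tr}R\to\infty$ and $(\widehat B-D)/\sqrt{\operatorname{tr}R}\Rightarrow0$. If $M=o(N)$, then $N^{H-1/2}\widehat B\Rightarrow\sqrt v\,W''$.*

*(ii) If $S=\Lambda_L$ and $\kappa_N\to\kappa\in(0,\infty)$, then $\widehat B\Rightarrow B+G$. Here $G$ is a centered Gaussian process independent of $B$, with*
$$\mathbb E\,G_sG_t=\varepsilon^2\langle1_{[0,s]},(\varepsilon+\mathcal K)^{-1}1_{[0,t]}\rangle,\qquad\varepsilon=w\kappa .$$
*Moreover, $\mathbb E(G_t-G_s)^2\asymp|t-s|^{2-2H}$.*

In (ii) the sampler injects a Brownian motion, yet the net error is smoother than Brownian motion. The injected noise cancels the lost variance at high frequencies, and what remains has the dual exponent $1-H$.

### 4.4 Learned Hurst functions

Let $h:[0,1]\to(0,1)$ be Lipschitz, and put $s_i=(N\operatorname{Var}X_i)^{1/2}$. Let $\mu(t,x)$ and $\sigma(t,x)$ be bounded, and Lipschitz in $x$ uniformly in $t$. Starting from $x_0=y_0$, consider the Euler schemes
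$$x_i=x_{i-1}+\frac{\mu(t_{i-1},x_{i-1})}N+\frac{\sigma(t_{i-1},x_{i-1})}{s_i}\widehat X_i,\qquad y_i=y_{i-1}+\frac{\mu(t_{i-1},y_{i-1})}N+\sigma(t_{i-1},y_{i-1})\frac{\xi_i}{\sqrt N}.$$
The second is a Brownian scheme and does not involve $h$.

**Theorem 4** (Time-dependent exponents).

*(a) Suppose $h\le h^*$ for some $h^*\in(1/2,3/4)$. Let $Z=\Lambda_L$ with $L\le N$, and assume $\delta_N=M^{4-4h^*}N^{4h^*-3}\to0$. Then $\mathbb E\max_i|x_i-y_i|^2=O(\delta_N)$.*

*(b) Allow arbitrary Gaussian inducing variables $u$. If $\operatorname{Var}\widehat B_1$ stays bounded, then*
$$\liminf M/N\ge\operatorname{Leb}\{t:h(t)<1/2\}.$$
*If $\{h=1/2\}$ is Lebesgue null, some choice of $u$ attains this fraction in the limit and gives $\widehat B\Rightarrow B$.*

Part (a) covers any fixed $M$. In that regime the Hurst function acts only through the volatility factor $s_i\asymp N^{1/2-h(t_i)}$, which a time-dependent diffusion can also represent. Part (b) shows that better inducing features cannot make (1) sparse on the rough part of the time axis. The proofs are in Appendix D.

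**Limitation** We use exact Wiener integrals, whereas [18] also applies a quadrature. Except in Theorem 4(b), inducing variables are increments on the solver grid. The critical limits are identified only for evenly spaced designs. All results concern scalar noise under the prior, and none describes a trained posterior.

## 5 Implications for Experiments

We report no new experiments, but the theorems bear on existing ones.

**Refining the solver** With $M$ and $H$ fixed, the sampled noise vanishes for $H>1/2$ and its variance diverges for $H<1/2$. In the latter case, the moment assumption of [18, Theorem 1] can hold uniformly in $N$ only if $N-M=O(N^{2H})$, by (9) below.

**Estimated exponents** Section 5.1 of [18] reports too much memory where $h>1/2$ and too little roughness where $h<1/2$. Theorems 2(ii) and 3(i) give biases in these directions. We do not claim that those experiments lie in the asymptotic regime.

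**Choosing inducing variables** For $H>1/2$, the cost $N^{2-2H}$ comes from conditioning on increments. The proof of Theorem 4(b) shows that any growing number of evenly spaced values of $B$ suffices instead.

## 6 Conclusion

The sparse sampler has its own phase diagram, governed by how the inducing budget grows with the number of solver steps. For constant $H$ and inducing increments on the grid, we found the exact budgets for consistency. We also identified the other limits for evenly spaced designs. The effect of these limits on variational training remains open.

## A Preliminaries

Constants $c,C>0$ do not depend on $N$ or $Z$. Cell $i$ is $(t_{i-1},t_i]$. A *grid function* is constant on cells and is identified with a vector in $\mathbb R^N$. The cellwise average of $\varphi$ is $\varphi_N$, so that $\int\varphi\,d\widehat B=\sum_i\varphi_{N,i}\widehat X_i$. We write $\mathcal I^\gamma$ for the Riemann–Liouville integral on $[0,1]$, and $\|\cdot\|$ for $L^2$ norms. Functions on $[0,1]$ are extended by zero.

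**Comparison with stationary noise** By the representation in [12], $B+P$ is a fractional Brownian motion of variance $vt^{2H}$, where
$$P_t=\int_{-\infty}^0\big(k_H(t-s)-k_H(-s)\big)\,dW_s$$
is independent of $B$. The derivative $\dot P$ has nonnegative covariances, and $\|\dot P_t\|=Ct^{H-1}$. With $\Pi(\varphi)=\mathbb E(\int\varphi\dot P)^2$,
$$\mathcal E(\varphi)+\Pi(\varphi)=T(\varphi):=\frac1{2\pi}\int_{\mathbb R}|\hat\varphi(\omega)|^2|\omega|^{1-2H}d\omega .$$

The Cameron–Martin space of fractional Brownian motion on $[0,1]$ is $\mathcal I^{H+1/2}L^2$ as a set [9], and so is that of $B$. The two norms are equivalent by the closed graph theorem. Passing to dual norms gives
$$cT\le\mathcal E\le T. \tag{2}$$
For a grid function $a$,
$$T(a)=\frac{N^{-2H}}{2\pi}\int_{-\pi}^\pi\Big|\sum_ja_je^{-\mathrm ij\omega}\Big|^2f(\omega)\,d\omega, \tag{3}$$
and $f(\omega)/|\omega|^{1-2H}$ is continuous and positive on $[-\pi,\pi]$. The bound on $\dot P$ also gives
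$$1-Ci^{2H-2}\le\Sigma_{ii}/(vN^{-2H})\le1. \tag{4}$$

**Tightness** Conditioning reduces variance, so $\mathbb E(\bar B_t-\bar B_s)^2\le C|t-s|^{2H}$. Being Gaussian, $\bar B$ is tight. At grid times, $D$ is a Brownian motion run with the clock $d_N(t)=\sum_{i\le Nt}R_{ii}$. If $c_N^2d_N\to d$ uniformly with $d$ continuous, then $c_ND\Rightarrow W''\circ d$.

**Lemma 1.** *If $M=o(N)$, then $N^{2H-1}d_N(t)\to vt$ uniformly.*

*Proof.* The matrix $\Sigma-R$ is positive semidefinite, has rank at most $M$, and is dominated by the matrix of $T$. Take its trace over its range and use $f\le A+(f-A)_+$ in (3). This gives
$$\operatorname{tr}(\Sigma-R)\le N^{-2H}\Big(AM+N\int_{-\pi}^\pi(f-A)_+\Big).$$
Let $N\to\infty$ and then $A\to\infty$. Thus $\operatorname{tr}(\Sigma-R)=o(N^{1-2H})$, and (4) finishes the proof. ∎

## B Proofs for $H>1/2$

Put $\beta=H-1/2$, $J=\mathcal I^\beta$ and $\lambda_N=MN^{2H-2}$. The operator $J$ is compact and injective. With $W(g)=\int g\,dW$, we have $B(\varphi)=W(J^*\varphi)$ and $\mathcal K=JJ^*$. The kernel of $\mathcal K$ is
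$$\rho(s,t)=\Gamma(\beta)^{-2}\int_0^{s\wedge t}(s-r)^{\beta-1}(t-r)^{\beta-1}dr .$$
It is continuous off the diagonal and satisfies $0\le\rho\le C|t-s|^{2H-2}$. For $s,t\ge\delta$ it also satisfies $\rho\ge c_\delta|t-s|^{2H-2}$.

Let $Q$ project onto the span of $u$, and let $\mathcal V$ be the space of grid functions supported on $Z$. Define
$$p_N(\phi)=\sup\{\langle a,\phi\rangle:a\in\mathcal V,\ \mathcal E(a)\le1\}.$$
Then $p_N(Jg)=\|QW(g)\|$, and in particular $\operatorname{Var}\int\varphi\,d\bar B=p_N(\mathcal K\varphi_N)^2$. Since $f\ge c$, (2) and (3) give $\|a\|^2\le CN^{2\beta}\mathcal E(a)$ for grid functions. Elements of $\mathcal V$ have support of measure at most $M/N$, so
$$p_N(\phi)^2\le C\lambda_N\|\phi\|_\infty^2. \tag{5}$$
If $|\varphi|\le1$, the kernel bound gives $\|\mathcal K\varphi\|_\infty\le C\|\varphi\|_1^{2H-1}$. Therefore
$$\mathbb E(\bar B_t-\bar B_s)^2\le C\lambda_N|t-s|^{4H-2}. \tag{6}$$

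### B.1 Theorem 2 and sufficiency in Theorem 1(a)

Let $Z=\Lambda_L$ and $M\to\infty$, and put $\varepsilon_N=vLN^{1-2H}\sim v/\lambda_N$. Consider the blocks $E_j=((j-1)L/N,jL/N]$ for $j\le M$. If $b$ equals $b_j$ on $E_j$ and vanishes elsewhere, let $Ub\in\mathcal V$ equal $Lb_j$ on cell $jL$. Then
$$\mathcal E(Ub)=\langle b,(e_N+\mathcal K_N)b\rangle,\qquad\langle Ub,\phi\rangle=\langle b,U^*\phi\rangle,$$
with the following notation:

- $e_N$ is multiplication by $LN\Sigma_{jL,jL}$ on $E_j$, and by $\varepsilon_N$ elsewhere.
- $\mathcal K_N$ has kernel $N^2\Sigma_{jL,kL}$ on $E_j\times E_k$ for $j\ne k$, and zero elsewhere.
- $U^*\phi$ equals, on $E_j$, the mean of $\phi$ over cell $jL$.

The kernel of $\mathcal K_N$ is bounded by $C|t-s|^{2H-2}$ and converges to $\rho$ almost everywhere. Apply Schur's test near the diagonal and dominated convergence in Hilbert–Schmidt norm away from it. This gives $\mathcal K_N\to\mathcal K$ in operator norm. By (4), $e_N\le\varepsilon_N$, and $e_N/\varepsilon_N\to1$ uniformly if $L\to\infty$.

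Fix a step function $\varphi$. Then $\mathcal K\varphi$ is continuous and $\mathcal K\varphi_N\to\mathcal K\varphi$ uniformly, so $\phi_N:=U^*\mathcal K\varphi_N\to\mathcal K\varphi$ in $L^2$. Since $U$ maps onto $\mathcal V$,
$$\operatorname{Var}\int\varphi\,d\bar B=\sup_b\big\{2\langle b,\phi_N\rangle-\langle b,(e_N+\mathcal K_N)b\rangle\big\}. \tag{7}$$

*Case $\varepsilon_N\to0$.* Take $b$ to be the block average of $\varphi$. The lower limit of (7) is then at least $\mathcal E(\varphi)$. Also, (7) is at most $\mathcal E(\varphi_N)\to\mathcal E(\varphi)$. Hence $\bar B\Rightarrow B$. Since $\operatorname{tr}R\le vN^{1-2H}\to0$, this proves sufficiency in Theorem 1(a).

In the other two cases $L\to\infty$. The operator $e_N+\mathcal K_N$ preserves block functions, so (7) equals $\langle\phi_N,(e_N+\mathcal K_N)^{-1}\phi_N\rangle$ for large $N$.

*Case $\varepsilon_N\to\varepsilon\in(0,\infty)$.* The limit is $\langle\mathcal K\varphi,(\varepsilon+\mathcal K)^{-1}\mathcal K\varphi\rangle$. This is the variance of the projection of $B(\varphi)$ onto the Gaussian space of $B+\sqrt\varepsilon W'$. Part (iii) follows.

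*Case $\varepsilon_N\to\infty$.* Now $\varepsilon_N$ times (7) tends to $\|\mathcal K\varphi\|^2$. With tightness from (6), $\sqrt{\varepsilon_N}\,\bar B\Rightarrow V$. By Lemma 1, the independent process $N^{H-1/2}D$ converges to $\sqrt vW''$. Since $N^{2H-1}/\varepsilon_N\sim MN^{4H-3}/v$, parts (i) and (ii) follow.

For arbitrary $Z$ with $MN^{4H-3}\to0$, (6) gives $N^{H-1/2}\bar B\Rightarrow0$, and Lemma 1 again applies.

Finally, the increments of $V$ and $B^\varepsilon$ over an interval $I$ have variance comparable to $\|\mathcal K1_I\|^2$. For $I\subset[\delta,1]$ of length $\tau$, the bounds on $\rho$ make this comparable to $\tau^2\int_0^1(\tau+x)^{4H-4}dx$. This gives the three stated orders. ∎

### B.2 Necessity in Theorem 1(a)

Suppose that $c_N\widehat B\Rightarrow B$ and that $\lambda_N$ is bounded along a subsequence, to which we restrict. Weak convergence of centered Gaussian processes implies convergence of the variances of continuous linear functionals.

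Lemma 1, applied on an interval of length $\tau$, gives $\limsup c_N^2N^{1-2H}\tau\le\tau^{2H}$. Letting $\tau\to0$ shows that $c_N=o(N^\beta)$. Hence $c_ND\Rightarrow0$ and $c_N\bar B\Rightarrow B$. For absolutely continuous $\varphi$ we have $\|\varphi_N-\varphi\|=O(N^{-1/2})=o(1/c_N)$. It follows that
$$c_Np_N(\mathcal K\varphi)\to\|J^*\varphi\|. \tag{8}$$

Call $\phi\in C_c^\infty(0,1)$ *admissible* if $\int\phi(s)(1-s)^{-1-\beta}ds=0$. For such $\phi$, the function $g=J^{-1}\phi=\mathcal I^{1-\beta}\phi'$ is smooth and $g(1)=0$. Thus $g=J^*\varphi$ for the absolutely continuous function $\varphi=-(\mathcal I^{1-\beta})^*g'$. By (8), $c_Np_N(\phi)\to\|J^{-1}\phi\|$.

Fix a nonzero $\chi\in C_c^\infty(1/4,1/2)$. Choose phases $\alpha_n$ so that $m_n(t)=\chi(t)\cos(nt+\alpha_n)$ is admissible. These functions tend to zero weakly, while their norms stay away from zero. Compactness of $J$ therefore forces $\|J^{-1}m_n\|\to\infty$. We obtain a contradiction by bounding this norm uniformly in $n$.

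If $c_N$ has a bounded subsequence, (5) gives the bound at once. So assume $c_N\to\infty$. As $J^*$ has dense range, (8) implies $QW(g)\to0$ for every $g\in L^2$, uniformly on compact sets.

Choose an admissible $\phi_0$ equal to $1$ on $[1/8,5/8]$. Fix $n$, and let $a\in\mathcal V$ with $\mathcal E(a)\le1$ attain $p_N(m_n)$. Write $\bar m$ for the cellwise average of $m_n$. Since $a\bar m\in\mathcal V$,
$$p_N(m_n)=\langle a\bar m,\phi_0\rangle\le p_N(\phi_0)\,\mathcal E(a\bar m)^{1/2}.$$
We have $\|a(\bar m-m_n)\|=O(N^{\beta-1})\to0$. Therefore
$$\mathcal E(a\bar m)\le C\int_{\mathbb R}|\widehat{a\chi}(\omega)|^2\big(|\omega-n|^{-2\beta}+|\omega+n|^{-2\beta}\big)d\omega+o(1).$$

For $|\omega|\le2n$, the functions $J^{-1}(\chi e^{-\mathrm i\omega\cdot})$ form a compact set in $L^2$. Since $|\langle a,Jg\rangle|\le\|QW(g)\|$, the transform $\widehat{a\chi}$ tends to zero uniformly on this range. As $2\beta<1$, this part of the integral vanishes in the limit.

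The range $|\omega|>2n$ contributes at most $C\|a\chi\|^2_{H^{-\beta}(\mathbb R)}\le CT(a)\le C$. Here we used (2) and the boundedness of multiplication by $\chi$ on $H^{-\beta}(\mathbb R)$. The constant does not depend on $n$.

Multiplying by $c_N$ and letting $N\to\infty$ gives $\|J^{-1}m_n\|\le C\|J^{-1}\phi_0\|$, a contradiction. ∎

## C Proofs for $H<1/2$

Let $\mathcal H$ be the closure of the step functions on $[0,1]$ in $H^{1/2-H}(\mathbb R)$. For $\eta\in\mathcal H$ we have $|\hat\eta|\le\|\eta\|$. Splitting Plancherel's integral at $|\omega|=1$ gives $\|\eta\|^2\le CT(\eta)$. By (2), both $T$ and $\mathcal E$ are Hilbert norms on $\mathcal H$ that dominate the $L^2$ norm.

For a grid function $\varphi$,
$$R(\varphi):=\varphi^\top R\varphi=\min\{\mathcal E(\psi):\psi\text{ a grid function},\ \psi=\varphi\text{ on }S\}.$$
The minimizer $\psi^\varphi$ equals $-\Sigma_{ZZ}^{-1}\Sigma_{ZS}\varphi_S$ on $Z$. For $i\in S$, let $\psi^i$ be the minimizer for the indicator of cell $i$. Put $\psi^S=\sum_{i\in S}\psi^i$, $m_i=\int\psi^i$ and $m=\int\psi^S$. Note that $m_i\le CR_{ii}^{1/2}\le CN^{-H}$.

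### C.1 Signs of the conditional covariances

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [2]. Consequently, its Schur complements also have nonpositive off-diagonal entries.

Off the diagonal, the kernel of $T$ is $-c_0|t-s|^{2H-2}$ with $c_0=vH(1-2H)$, and the kernel of $\Pi$ is nonnegative. Hence $\Sigma_{ij}\le-c_0N^{-2}$ for $i\ne j$. Furthermore,
$$\operatorname{Cov}(B_s,B_1)=\int_0^sk_H(r)k_H(1-s+r)\,dr$$
is increasing and absolutely continuous in $s$. Call its derivative $\varkappa$. Then $\Sigma\mathbf1\ge0$. On $Z$ we have $1-\psi^S=\Sigma_{ZZ}^{-1}(\Sigma\mathbf 1)_Z$, so we obtain the maximum principle
$$\psi^i\ge0,\qquad\psi^S\le1 .$$

**Lemma 2.** *For every $Z$,*
$$\sum_{i\in S}\big(wN^{-2H}-R_{ii}\big)_+\le CN^{-H^2}, \tag{9}$$
$$\Delta:=\operatorname{Var}\widehat B_1-\operatorname{Var}B_1\ge c\Big(m^2-\sum_{i\in S}m_i^2\Big). \tag{10}$$

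*Proof.* Since $\psi^i$ equals $1$ on cell $i$, Cauchy–Schwarz in (3) gives $T(\psi^i)\ge wN^{-2H}$. Also $\Pi(\psi^i)\le Cp_i^2$, where $p_i=\int\psi^i(t)t^{H-1}dt$. The maximum principle gives $\sum_ip_i\le1/H$ and $p_i\le m_i^H/H\le CN^{-H^2}$. As $R_{ii}=T(\psi^i)-\Pi(\psi^i)$, (9) follows.

For (10), consider $\Sigma'=\Sigma+c_0N^{-2}\mathbf1\mathbf1^\top$. Its off-diagonal entries are still nonpositive, and so are those of its Schur complement $R'$ on $S$. Let $\mathcal V$ again denote the grid functions supported on $Z$. Since $\psi^\varphi$ is $\mathcal E$-orthogonal to $\mathcal V$,
$$R'(\varphi)=R(\varphi)+\min_{a\in\mathcal V}\Big\{\mathcal E(a)+c_0\Big(\int\psi^\varphi+\int a\Big)^2\Big\}=R(\varphi)+\frac{c_0}{1+c_0\gamma}\Big(\int\psi^\varphi\Big)^2 .$$
Here $\gamma=\sup\{(\int a)^2:a\in\mathcal V,\ \mathcal E(a)\le1\}\le C$. Hence $R_{ij}\le-c\,m_im_j$ for distinct $i,j\in S$. Summing proves (10), because $\Delta=-\sum_{i\ne j}R_{ij}$. ∎

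### C.2 Theorems 1(b) and 3(i)

*(4 implies 1.)* We have $\operatorname{tr}R\le v\kappa_N\to0$, so $D\Rightarrow0$. The signs of $R$ give $\|B_{t_i}-\bar B_{t_i}\|^2\le\operatorname{tr}R$, so $\bar B\Rightarrow B$.

*(1 implies 2.)* Take $c_N=1$.

*(2 implies 3.)* Split $[0,1]$ into $n$ equal intervals $I_k$, and let $A_n=\sum_k\mathcal E(1_{I_k})\ge cn^{1-2H}$. The increment variances of $\widehat B$ over these intervals sum to at most $A_n+o(1)+\operatorname{tr}R$. Also $\operatorname{tr}R\le\operatorname{Var}\widehat B_1$. Multiplying by $c_N^2$ gives
$$A_n\le A_n\liminf c_N^2+\operatorname{Var}B_1 .$$
Letting $n\to\infty$ yields $\liminf c_N\ge1$. Thus $\limsup\Delta\le0$, while $\Delta\ge0$ by (10).

*(3 implies 4.)* By (10), $\Delta\ge c\,m(m-CN^{-H})$, so $m\to0$. Since $0\le\psi^S\le1$ and $\varkappa$ is integrable,
$$R(\mathbf1)=\operatorname{Cov}(B(\psi^S),B_1)=\int\psi^S\varkappa\to0 .$$
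Hence $\operatorname{tr}R=\Delta+R(\mathbf1)\to0$, and (9) gives $\kappa_N\to0$.

Theorem 3(i) follows from (9), the tightness of $\bar B$, and Lemma 1. ∎

### C.3 Theorem 3(ii)

Here $L\to\infty$, $N/L\to\infty$ and $N^{1-2H}/L\to\kappa$.

By Kolmogorov's interpolation formula [11], $w$ is the infimum of $w_q=\frac1{2\pi}\int|\hat q|^2f$ over finitely supported sequences $q$ with $q_0=1$. Fix such a $q$ and let $q^i$ be its translate to $i\in S$. For the last point of $S$, use the indicator of its cell instead. For large $N$, these are grid functions with disjoint supports. Thus $R_{ii}\le w_qN^{-2H}$ at all points of $S$ but the last. Together with (9), this gives $d_N(t)\to\varepsilon t$ uniformly.

For a step function $\varphi$ we have $\varphi_N\to\varphi$ in $\mathcal H$. We claim that
$$R(\varphi_N)\to\inf_{\eta\in\mathcal H}\big\{\mathcal E(\eta)+\varepsilon\|\varphi-\eta\|^2\big\}. \tag{11}$$

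*Upper bound.* For a step function $\eta$, put $\chi_N=\sum_{i\in S}(\varphi_N-\eta_N)_i\,q^i$. Then $\eta_N+\chi_N=\varphi_N$ on $S$. The cross terms in $T(\chi_N)$ total at most $C_q\kappa_N\sum_{k\ge1}(kL)^{2H-2}\to0$. Therefore $T(\chi_N)\to w_q\kappa\|\varphi-\eta\|^2$.

As $\chi_N\to0$ in $L^2$, it tends to zero weakly in $\mathcal H$. Using $\mathcal E\le T$, we get
$$\limsup R(\varphi_N)\le\mathcal E(\eta)+w_q\kappa\|\varphi-\eta\|^2 .$$
Now optimize over $q$ and $\eta$.

*Lower bound.* The minimizers $\psi_N=\psi^{\varphi_N}$ are bounded in $\mathcal H$, and bounded by $\|\varphi\|_\infty$ by the maximum principle. Pass to a subsequence realizing the lower limit of $R(\varphi_N)$, along which $\psi_N\to\eta$ weakly in $\mathcal H$ and weak-$*$ in $L^\infty$.

Since $\int_0^1|\dot P|\,dt$ is square integrable, $\int\psi_N\dot P$ converges in mean square by dominated convergence. Hence $\Pi(\psi_N-\eta)\to0$, and
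$$R(\varphi_N)=\mathcal E(\eta)+T(\psi_N-\eta)+o(1). \tag{12}$$

Take a real Schwartz function $\phi$ with compactly supported Fourier transform. For a grid function $a$, set $\ell_N(a)=\sum_jz_ja_j$, where
$$z_j=N^{-1}\phi(j/N)\big(L1_{L\mathbb Z}(j)-1\big)=N^{-1}\phi(j/N)\sum_{k=1}^{L-1}e^{2\pi\mathrm ijk/L},\qquad j\in\mathbb Z .$$
By Poisson summation, $\hat z(\omega)=\sum_{k=1}^{L-1}\hat\phi(N(\omega-2\pi k/L))$ on $[0,2\pi]$ for large $N$. The summands have disjoint supports of width $O(1/N)=o(1/L)$. On the $k$th support, $f/f(2\pi k/L)\to1$, uniformly in $k$. Consequently,
$$\frac{N^{2H}}{2\pi}\int_0^{2\pi}\frac{|\hat z|^2}f=(1+o(1))N^{2H-1}\|\phi\|^2_{L^2(\mathbb R)}\sum_{k=1}^{L-1}\frac1{f(2\pi k/L)}\ \longrightarrow\ \frac{\|\phi\|^2_{L^2(\mathbb R)}}{\varepsilon}.$$
The Riemann sum converges because $1/f\asymp|\omega|^{2H-1}$ near zero.

For any step function $\zeta$, we have $\ell_N(\psi_N-\zeta_N)\to\langle\phi,\varphi-\eta\rangle$, because $\psi_N=\varphi_N$ on $S$. Cauchy–Schwarz and (3) now give
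$$\varepsilon\langle\phi,\varphi-\eta\rangle^2\le\|\phi\|_{L^2(\mathbb R)}^2\big(\liminf T(\psi_N-\eta)+T(\eta-\zeta)\big).$$
Let $\zeta\to\eta$ in $\mathcal H$ and $\phi\to\varphi-\eta$ in $L^2(\mathbb R)$. Then $\liminf T(\psi_N-\eta)\ge\varepsilon\|\varphi-\eta\|^2$. With (12), this proves (11).

*Identification of the limit.* The right side of (11) equals $\varepsilon\|\varphi\|^2-\varepsilon^2\langle\varphi,(\varepsilon+\mathcal K)^{-1}\varphi\rangle$. Hence
$$\operatorname{Var}\int\varphi\,d\widehat B=\mathcal E(\varphi_N)-R(\varphi_N)+\sum_iR_{ii}\varphi_{N,i}^2\ \longrightarrow\ \mathcal E(\varphi)+\varepsilon^2\langle\varphi,(\varepsilon+\mathcal K)^{-1}\varphi\rangle .$$
Both $\bar B$ and $D$ are tight, so $\widehat B\Rightarrow B+G$.

Finally, for an interval $I$, (2) gives
$$\langle1_I,(\varepsilon+\mathcal K)^{-1}1_I\rangle\asymp\sup_{0\ne\eta\in\mathcal H}\frac{\langle1_I,\eta\rangle^2}{T(\eta)} .$$
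The choice $\eta=1_I$ bounds this below by $|I|^{2-2H}/v$. Plancherel's identity bounds it above by $\frac1{2\pi}\int|\hat1_I|^2|\omega|^{2H-1}d\omega=C|I|^{2-2H}$. ∎

## D Proof of Theorem 4

Write $h_i=h(t_i)$, and take $h^*\in(1/2,1)$ with $h\le h^*$. We have $X_i=W(g_i)$ with
$$g_i(s)=k_{h_i}(t_i-s)-k_{h_{i-1}}(t_{i-1}-s).$$
For $l\le i$,
$$\|g_i\|_{L^2(\text{cell }l)}\le CN^{-h_i}(1+i-l)^{h^*-3/2}. \tag{13}$$
If $i-l\le2$, this follows by bounding the two terms separately, since $N^{|h_i-h_{i-1}|}\le C$. Otherwise it follows from the mean value theorem and the bound $|\partial_rk_H(r)|+|\partial_Hk_H(r)|\le Cr^{H-3/2}$ on $(0,1]$.

On cell $i$, direct integration gives $\|g_i\|^2_{L^2(\text{cell }i)}\ge cN^{-2h_i}$. Let $\widetilde X_i=X_i/\|X_i\|$, with correlation matrix $r$. Summing (13) over cells gives
$$\operatorname{Var}X_i\asymp N^{-2h_i},\qquad|r_{ij}|\le C(1+|i-j|)^{2h^*-2},\qquad\operatorname{Var}(\widetilde X_i\mid W_s,\,s\le t_{i-1})\ge c. \tag{14}$$

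**Part (a)** For large $N$, $\delta_N\le1$ implies $M\le N^{3-4h^*}$. The off-diagonal absolute row sums of $r_{ZZ}$ are then at most $CMN^{2h^*-2}\to0$. So $r_{ZZ}\succeq\frac12\mathrm{Id}$ eventually.

Put $n_i=\mathbb E[\widetilde X_i\mid u]$. Since $4-4h^*>1$,
$$\|n_i\|^2\le2\sum_{z\in Z}r_{iz}^2\le C\big(1+\operatorname{dist}(i,Z)\big)^{4h^*-4}.$$
Therefore $\sum_i\|n_i\|\le CML^{2h^*-1}\le C\sqrt{N\delta_N}$. Now
$$\widehat X_i/s_i=N^{-1/2}(n_i+\nu_i\xi_i),\qquad\nu_i=(1-\|n_i\|^2)^{1/2},$$
and $(1-\nu_i)^2\le\|n_i\|^2$.

Subtract the two schemes, and apply Doob's inequality in the filtration generated by $u,\xi_1,\dots,\xi_i$. With $F_k=\mathbb E\max_{i\le k}|x_i-y_i|^2$, this gives
$$F_k\le\frac CN\sum_{i<k}F_i+\frac CN\Big(\sum_i\|n_i\|\Big)^2+\frac CN\sum_i(1-\nu_i)^2\le\frac CN\sum_{i<k}F_i+C\delta_N .$$
The discrete Gronwall lemma proves (a).

**Part (b), lower bound** Suppose the bound fails. Then for some $\delta>0$, along a subsequence, the set $A=\{i:h_i<1/2-\delta\}$ satisfies $k:=|A|-M\ge\delta N$.

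By (14) and successive conditioning, $\det r_{AA}\ge c^N$. Also $\operatorname{tr}r_{AA}\le N$, so any product of eigenvalues of $r_{AA}$ is at most $e^N$. The $k$ smallest eigenvalues thus have product at least $(c/e)^N$. By the arithmetic–geometric mean inequality, their sum is at least $c_\delta N$.

Conditioning on $u$ subtracts a matrix of rank at most $M$. So $\operatorname{Cov}(\widetilde X_A\mid u)$ agrees with $r_{AA}$ as a quadratic form on a subspace of dimension $k$, and its trace is at least $c_\delta N$. By (14),
$$\operatorname{Var}\widehat B_1\ge\operatorname{tr}R\ge c'_\delta N^{2\delta}\to\infty,$$
a contradiction.

**Part (b), construction** Let $u$ consist of two groups of variables:

- the increments $X_i$ with $h_i\le1/2+(\log N)^{-1/2}$;
- the values $B_{t_i}$ for $i\in\Lambda_{\lceil\sqrt N\rceil}$.

Since $\{h=1/2\}$ is null, $M/N\to\operatorname{Leb}\{h<1/2\}$. By (14), $\operatorname{tr}R\le Ce^{-2\sqrt{\log N}}\to0$, so $D\Rightarrow0$.

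The map $H\mapsto k_H$ is locally Lipschitz into $L^2[0,1]$, so $\mathbb E(B_t-B_s)^2\le C|t-s|^{2\min h}$. Thus $\bar B$ is tight. It agrees with $B$ on a set of times whose mesh tends to zero, and hence $\bar B\Rightarrow B$. ∎
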